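# Provably Extracting the Features of a Superposition from Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of features $f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x)$ on $\mathbb R^d$ with $n>d$ is a basic model of superposition. Liu recently showed how to recover the directions $v_i$ and the function $f$ in polynomial time from values of $f$. We ask whether values are needed. Our learner is told only which of two inputs has the larger value, and near-ties are broken adversarially. Under Liu's assumptions, this information does not determine the features. We show that it does once the directions are randomly perturbed by an inverse-polynomial amount. For arbitrary bounded Lipschitz responses, at least three of them non-constant, a polynomial-time algorithm finds every non-degenerate direction, reports no false one, and reconstructs $f$ up to scale and shift. For responses of bounded variation, general position can replace the perturbation. In particular, features can be extracted through any unknown increasing link function. The algorithm recognizes a feature by stochastic dominance between parallel hyperplanes.

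## 1 Introduction

Much work on interpretability assumes that a network stores each feature along a direction, and that it stores more features than it has dimensions [Elh22]. Liu [Liu25] turned this picture into a learning problem. The unknown is a function
$$f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x)$$
with Lipschitz responses $\sigma_i$ and pairwise separated directions $v_i$. Liu's algorithm queries approximate values of $f$ and locates the lines that carry its Fourier transform.

That algorithm reads the sum itself, which is often hidden. A ranking system or preference model reveals which of two inputs it favors. A scoring service may apply an undisclosed monotone calibration. In both cases, the learner can rely only on the order that $f$ places on its inputs.

> **Question.** Does the order induced by a sum of features determine the features? Can they be found efficiently when they are in superposition?

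The two natural approaches both fail. One could turn the order into a function $g\circ f$ with $g$ increasing, and search its Fourier transform. But $g$ creates *combination tones*: frequencies $\xi$ and $\xi'$ produce $\xi\pm\xi'$, and these look like features. Alternatively, the classical theory of additive utility varies two features while holding the others fixed. When $n>d$, there is generally no way to hold the others fixed.

**Main Result.** Suppose the responses are bounded and Lipschitz, and that arbitrary directions have been slightly perturbed at random. Using only comparisons, our polynomial-time algorithm:

1. *identifies* the direction of every non-degenerate feature, and returns only true directions;
2. *reconstructs* $f$ uniformly on a given ball, up to one positive scale factor and one additive constant.

The formal statement is Theorem 2.4. Theorem 2.5 gives the same conclusion for worst-case directions in general position when the responses have bounded variation, as in sigmoid networks. To our knowledge, no polynomial-time guarantee was known for $n>d$, even for sigmoid networks observed through an unknown smooth link.

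**Note on Identifiability.** Pairwise separation is not enough here. Proposition 2.3 gives two well-separated sums with different features and the same order. Theorem 2.4 shows that this ambiguity can be resolved for typical directions.

> **Takeaway.** For a typical superposition of bounded features, the ranking of inputs determines the feature directions, the shapes of the responses, and their relative sizes.

**High Level Approach.** We sample far out on a hyperplane orthogonal to a candidate direction. If the candidate is a feature, moving the hyperplane translates the whole distribution of $f$. If it is a combination tone, the distribution can change, but its mean cannot. Comparisons do not reveal means, but they do reveal whether every quantile has moved the same way. A second test removes the false candidates that pass because $f$ is nearly flat on their hyperplanes.

### 1.1 Related Work

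**Query learning of shallow networks.** The closest work is [Liu25], from which we take the function class and the idea of sampling at a very large scale. Earlier algorithms require linearly independent directions [FVD18] or ReLU responses [CKM21]. All of them use function values. Hard-label attacks [CCH+25] observe only a class label, and exploit the piecewise linearity of ReLU networks.

**Unknown links.** A single direction can be learned under an unknown monotone link [Han87, KS09]. Horowitz [Hor01] estimates additive models with an unknown link when the features are the known coordinates of the input.

**Comparisons and measurement.** Under suitable conditions, an order on a product space determines an additive representation up to scale and shift [Deb60, LT64]. Section 7.2 is a quantitative form of the *standard sequence* construction from this theory [KLST71]. Our model of near-ties and our sorting subroutine come from [AFHN16]. Comparisons have also been used to learn halfspaces [KLMZ17], estimate gradient directions [PXC26], and optimize functions of few linear forms [EBZS26].

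**Other ingredients.** Our perturbation model is the usual one for overcomplete problems [BCMV14]. Isolating a ridge function by a hyperplane mean is a familiar use of the Radon transform; see, for example, [OWSS20]. We need control of the full distribution on the hyperplane.

## 2 Preliminaries

### 2.1 Features and Comparisons

**Definition 2.1.** A *sum of features* is a function $f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x)$ on $\mathbb R^d$. We write $\operatorname{osc}_R\sigma=\max_{[-R,R]}\sigma-\min_{[-R,R]}\sigma$.

**Definition 2.2.** An *$\varepsilon$-comparison oracle* for $f$ receives two points and names a winner. We write $x\succ x'$ if $x$ wins. The only guarantee is that $x\succ x'$ implies $f(x)\ge f(x')-\varepsilon$. Subject to this, answers may depend on $f$ and on earlier queries.

### 2.2 Learning Setup

Throughout, $d\ge4$ and $L,R\ge1$. Running times count real arithmetic operations and Gaussian samples.

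**Assumption 1.** Each $\sigma_i$ is $L$-Lipschitz with $|\sigma_i|\le1$. At least three responses satisfy $\operatorname{osc}_R\sigma_i\ge\Delta$.

**Assumption 2.** The responses and unit vectors $\bar v_1,\dots,\bar v_n$ are fixed arbitrarily. Then $v_i\sim\mathcal N(\bar v_i,\rho^2I_d/d)$ independently, where $0<\rho\le1$.

One non-constant feature would not suffice, since $g\circ\sigma_1$ induces the same order as $\sigma_1$ for every strictly increasing $g$. Some condition beyond separation is also necessary.

**Proposition 2.3.** There are two sums of features that satisfy Assumption 1, have pairwise angles at least $45^\circ$, and induce the same order, although their sets of non-constant features have different directions.

*Proof.* Let $f=\cos x_1+\cos x_2+\cos x_3$. The map $y\mapsto y/2+y^2/16$ is strictly increasing on $[-3,3]$, and
$$\frac f2+\frac{f^2}{16}=\sum_i\Big(\frac{\cos x_i}2+\frac{\cos^2x_i}{16}\Big)+\frac1{16}\sum_{i<j}\big(\cos(x_i+x_j)+\cos(x_i-x_j)\big).\qquad\square$$

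### 2.3 Main Results

**Theorem 2.4.** Suppose Assumptions 1 and 2 hold, and let $\varepsilon',\delta\in(0,1)$. There is $N=\operatorname{poly}(d,n,L,R,1/\Delta,1/\rho,1/\varepsilon',1/\delta)$ with the following property. Given an $\varepsilon$-comparison oracle with $\varepsilon\le1/N$, an algorithm runs in time $N$ and outputs a sum of features $\tilde f$. With probability at least $1-\delta$ over the perturbation and the algorithm, its terms can be labeled as $\tilde f(x)=\sum_{i\in I}\tilde\sigma_i(\tilde v_i^\top x)$, with $I\subseteq[n]$, so that:

- $\sin\angle(\tilde v_i,v_i)\le\varepsilon'$ for every $i\in I$;
- $I$ contains every $i$ with $\operatorname{osc}_R\sigma_i\ge\varepsilon'$;
- for some $\omega>0$ and $c\in\mathbb R$, we have $|\omega\tilde f(x)+c-f(x)|\le\varepsilon'$ whenever $\|x\|\le R$.

**Theorem 2.5.** Replace Assumption 2 by two deterministic conditions: each $v_i$ is a unit vector at distance at least $\gamma$ from the span of any three or fewer others, and each $\sigma_i$ has total variation at most $T$. Then Theorem 2.4 holds with $1/\gamma$ and $T$ in place of $1/\rho$.

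**Corollary 2.6.** Both theorems hold if the learner instead queries $g(f_\sim(x))$, where $\|f_\sim-f\|_\infty\le\varepsilon/2$ and $g$ is any unknown strictly increasing function.

*Proof.* Comparing two answers implements an $\varepsilon$-comparison oracle. $\square$

**Remark.** Liu removes boundedness by numerical differentiation, which comparisons do not provide. We leave unbounded responses open, as well as the case of exactly two non-constant features. Our polynomials have large degree, and we have not tried to reduce it.

## 3 Technical Overview

### 3.1 High Level Idea

We restrict $f$ to four coordinates at a time, so that we can afford to test every direction in a fine net. For a candidate $w$, we sample a very wide Gaussian on the hyperplane $w^\top x=s$. If $w=v_i$, the value of $f$ there is $\sigma_i(s)$ plus interference from the other features.

The mean of the interference barely depends on $s$. Its distribution may depend on $s$, because $v_i$ lies in the span of the other directions. We show that the perturbation removes this dependence. Different hyperplanes then carry translates of one distribution.

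### 3.2 Rejecting False Directions

If $w$ is far from every $v_i$, its hyperplanes have almost equal means. One distribution can dominate another with the same mean only if the two agree. This handles combination tones of appreciable size.

Comparisons, however, do not distinguish large changes from tiny ones. If $f$ is locally constant on most of space, the oracle can answer according to $f+\frac\varepsilon2\cos(w^\top x)$ and make $w$ look like a feature. We prove that flatness is the only way to fool the test: if a false direction passes, then *every* response is nearly flat at most distant points.

That flatness exposes the false direction. Where its hyperplanes cross the varying part of a true feature, a tiny move along the true feature outweighs any move along $w$. Boundedness prevents this from happening to a non-degenerate true direction.

### 3.3 Function Recovery

With the directions in hand, we fix the arguments of two features and randomize the rest. A majority vote then simulates comparisons of $\sigma_i(s)+\sigma_j(t)$. A small increment of one response serves as a unit for measuring all the others.

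### 3.4 Organization

Section 4 analyzes the interference, and Section 5 estimates quantiles. Sections 6 and 7 recover directions and responses in dimension four. Section 8 proves the main theorems.

## 4 Properties of the Interference

In Sections 4–7 the domain is $\mathbb R^4$, and $M$ is an integer larger than a sufficiently large absolute constant.

**Definition 4.1.** Rescale the responses so that the $v_i$ are unit vectors. Feature $i$ is *active* if $\operatorname{osc}_M\sigma_i\ge1/M$. The sum $f$ is *$M$-regular* if:

- $n\le M$, and each $\sigma_i$ is $M$-Lipschitz with $|\sigma_i|\le1$;
- $\|\sum_ic_iv_i\|\ge\|c\|_2/M$ whenever $c$ has at most four nonzero entries;
- at least three features are active.

Such an $f$ is $M^2$-Lipschitz and satisfies $|f|\le M$. Except in Lemma 4.4, we assume that $f$ is $M$-regular. Our parameters satisfy
$$\eta=M^{-200},\qquad B=M^{120},\qquad \ell\ge M^{330},\qquad \kappa=\eta^3/\ell,\qquad \varepsilon\le\eta.$$

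For a subspace $\Pi$, let $X_\Pi$ be the centered Gaussian on $\Pi^\perp$ with covariance $\ell^2$ times the identity. Thus $v^\top X_\Pi$ has standard deviation $\ell\operatorname{dist}(v,\Pi)$. We write $X_w$ when $\Pi=\mathbb Rw$. The usual total variation bound for Gaussians gives the following.

**Fact 4.2.** If $G\sim\mathcal N(\mu,s^2I)$ and $|\phi|\le1$, then $|\mathbb E\phi(G+h)-\mathbb E\phi(G)|\le\|h\|/s$.

Two real random variables are *$\eta$-close* if their distribution functions satisfy $F(y)\le F'(y+\eta)+\eta$ and $F'(y)\le F(y+\eta)+\eta$ for all $y$. Closeness obeys the triangle inequality. A coupling with $\mathbb E|Y-Y'|\le\eta^2$ implies $\eta$-closeness. For the quantile functions $Q(p)=\min\{y:F(y)\ge p\}$, $\eta$-closeness gives $Q(p)\le Q'(p+\eta)+\eta$.

### 4.1 Decoupling

For $A\subseteq[n]$, let $N_A(x)=\sum_{j\notin A}\sigma_j(v_j^\top x)$ and $\Pi_A=\operatorname{span}\{v_i:i\in A\}$.

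**Definition 4.3.** The sum $f$ is *$(M,\ell)$-decoupled* if $N_A(X_{\Pi_A}+a)$ is $\eta$-close to $N_A(X_{\Pi_A})$ whenever $|A|\in\{1,2\}$, $a\in\Pi_A$ and $\|a\|\le M^{122}$.

**Lemma 4.4.** Fix $n\le M$ responses bounded by $1$. Draw $z_j\sim\mathcal N(\bar z_j,\rho_0^2I_4)$ independently, where $\|\bar z_j\|\le1$ and $1/M\le\rho_0\le1$. The probability that $\sum_j\sigma_j(z_j^\top x)$ is $M$-regular but not $(M,\ell)$-decoupled is at most $M^{O(1)}/\sqrt\ell$.

*Proof.* Fix $A$ and condition on $(z_i)_{i\in A}$, which determines $\Pi=\Pi_A$. Fix $y\in\mathbb R$ and $a\in\Pi$ with $\|a\|\le M^{122}$. Put $h=(z_j^\top a)_{j\notin A}$. Let $Z$ be the matrix whose rows are the projections of these $z_j$ onto $\Pi^\perp$. Then $Z$ is independent of $h$. Define
$$\psi(\xi)=\mathbf 1\Big[\sum_{j\notin A}\sigma_j(\xi_j+h_j)\le y\Big]-\mathbf 1\Big[\sum_{j\notin A}\sigma_j(\xi_j)\le y\Big].$$
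The two distribution functions in Definition 4.3 differ at $y$ by $D=\mathbb E_X\psi(ZX)$, where $X=X_\Pi$. For an independent copy $X'$, we have $\mathbb ED^2=\mathbb E[\psi(ZX)\psi(ZX')]$.

Condition on $h,X,X'$ and $ZX'$. Then $ZX$ is Gaussian with covariance $\rho_0^2t^2I$, where $t=\operatorname{dist}(X,\mathbb RX')$. By Fact 4.2, the conditional mean of $\psi(ZX)$ has absolute value at most $\|h\|/(\rho_0t)$. Since $\dim\Pi^\perp\ge2$, we have $\Pr[t\le\sqrt\ell]\le\ell^{-1/2}$. Therefore
$$\mathbb ED^2\le(1+\mathbb E\|h\|/\rho_0)\,\ell^{-1/2}\le M^{125}\ell^{-1/2}.$$

Apply Markov's inequality to $D^2$. Take a union bound over $A$, over $a$ in an $\eta/(3M^2)$-net, and over multiples $y$ of $\eta/3$ in $[-M,M]$. Outside an event of the stated probability, all these differences are at most $\eta$. If $f$ is regular, then $N_A$ is $M^2$-Lipschitz, so rounding $a$ and $y$ moves the threshold by at most $2\eta/3$. $\square$

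**Lemma 4.5.** If every response has total variation at most $T$ and $\ell\ge TM^{524}$, then $f$ is $(M,\ell)$-decoupled.

*Proof.* For $j\notin A$, the density of $v_j^\top X_{\Pi_A}$ is at most $M/\ell$. Also $\int|\sigma_j(z+h)-\sigma_j(z)|\,dz\le T|h|$. Hence $\mathbb E|N_A(X_{\Pi_A}+a)-N_A(X_{\Pi_A})|\le TM^{124}/\ell\le\eta^2$. $\square$

### 4.2 Approximate Directions

**Claim 4.6.** Suppose $f$ is decoupled and $|A|\in\{1,2\}$. For $i\in A$, let $w_i$ be a unit vector with $\|w_i-v_i\|\le\kappa$, and let $|s_i|\le B$. Let $\Pi$ be the span of the $w_i$, and let $a\in\Pi$ satisfy $w_i^\top a=s_i$. Then $f(X_\Pi+a)-\sum_{i\in A}\sigma_i(s_i)$ is $2\eta$-close to $N_A(X_{\Pi_A})$.

*Proof.* If $w_i=v_i$, Definition 4.3 gives $\eta$-closeness. In general, let $V$ and $W$ have columns $v_i$ and $w_i$. Their singular values are at least $1/(2M)$. So replacing $V$ by $W$ changes both $V(V^\top V)^{-1}$ and the projector $V(V^\top V)^{-1}V^\top$ by $O(M^4\kappa)$. Generate the two sample points from the same standard Gaussian. Their values under $f$ then differ by $O(M^6\kappa\ell)\le\eta^2$ in expectation. $\square$

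## 5 Estimating Quantiles

We cannot estimate a quantile of $f(X)$ as a number. We can find an input whose value is near it.

**Claim 5.1** (see [AFHN16]). Compare all pairs among $m$ points and order the points by their numbers of wins. The value of the $k$th point is within $2\varepsilon$ of the $k$th smallest value.

*Proof.* If $f(x)>f(x')+2\varepsilon$, then $x$ beats $x'$ and every point that $x'$ beats. So $x$ comes later. The value of the $k$th point is therefore at least the maximum over the first $k$ points minus $2\varepsilon$, and at most the minimum over the last $m-k+1$ points plus $2\varepsilon$. $\square$

**Corollary 5.2.** Suppose we can sample $X$, and let $Q$ be the quantile function of $f(X)$. Using $\operatorname{poly}(1/\eta,\log(1/\delta))$ comparisons, we can find points $q(p)$ such that, with probability $1-\delta$,
$$Q(p-\eta)-2\varepsilon\le f(q(p))\le Q(p+\eta)+2\varepsilon\qquad\text{for all }p\in(\eta,1-\eta).\tag{1}$$

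*Proof.* Order $m$ samples by Claim 5.1 and let $q(p)$ be the $\lceil pm\rceil$th. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function has uniform error at most $\eta$, except with probability $2e^{-2m\eta^2}$. $\square$

## 6 Direction Finding Algorithm

Call a unit vector $w$ *genuine* if $\|w-v_i\|\le\kappa$ for some active $i$. Call it *remote* if $\sin\angle(w,v_j)\ge1/M$ for every $j$. We give two tests that together accept genuine vectors and reject remote ones. The analysis assumes that all sampling estimates are accurate. We account for this in Lemma 6.7.

### 6.1 The Dominance Test

Set $\beta=M^{-63}$ and $\tau=M^{-66}$. An *offset* is a multiple $s$ of $M^{-60}$ in $[-B,B]$. Let $Q_s$ be the quantile function of $f(X_w+sw)$, and let $q_s$ be given by Corollary 5.2. With $p$ ranging over multiples of $\eta$, say that $s'$ *dominates* $s$ if both of the following hold:

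- **(a)** $q_{s'}(p+6\eta)\succ q_s(p)$ for every $p\in[8\eta,1-8\eta]$;
- **(b)** $q_{s'}(p)\succ q_s(p+\tau)$ for at least $(1-\beta)/\eta$ values $p\in[\tau,1-2\tau]$.

Condition (a) says that no quantile falls, and (b) says that almost every quantile rises. The vector $w$ *passes* if every offset dominates, or is dominated by, some offset.

**Lemma 6.1.** If $f$ is decoupled, every genuine $w$ passes.

*Proof.* Let $w$ be close to the active direction $v_i$. For each offset $s$, some offset $s'$ has $|\sigma_i(s')-\sigma_i(s)|\ge1/(4M)$. So it suffices to show that $s'$ dominates $s$ whenever $\theta=\sigma_i(s')-\sigma_i(s)\ge1/(4M)$.

Claim 4.6 gives $Q_{s'}(p+4\eta)\ge Q_s(p)+\theta-4\eta$. By (1), the left point in (a) exceeds the right one in value by at least $\theta-8\eta>\varepsilon$. In (b), the difference in value is at least
$$\theta-8\eta-\big[Q_s(p+\tau+\eta)-Q_s(p-5\eta)\big].$$
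The brackets are nonnegative, and their sum over $p$ is at most $(2\tau/\eta)\cdot2M$. So at most $32M^2\tau/\eta$ of them exceed $1/(8M)$. Since $3\tau+32M^2\tau\le\beta$, condition (b) holds. $\square$

**Lemma 6.2.** Suppose a remote $w$ passes. For every offset $s$, there is a set $U\subset\mathbb R$ of measure at most $8M^{-69}$ with $\Pr[f(X_w+sw)\in U]\ge1-2\beta$.

*Proof.* Suppose $s'$ dominates $s$. We construct one set that works for both offsets. Since $w$ is remote, Fact 4.2 applied to each feature gives
$$\Big|\int_0^1(Q_s-Q_{s'})\Big|=|\mathbb Ef(X_w+sw)-\mathbb Ef(X_w+s'w)|\le 2BM^2/\ell\le\eta.$$
By (a), (1) and monotonicity, $Q_s(z)\le Q_{s'}(z+9\eta)+5\eta$ for all $z\in[7\eta,1-10\eta]$. Integrating gives $\int_0^1(Q_s-Q_{s'})_+=O(M\eta)$. Hence $\int_0^1|Q_s-Q_{s'}|\le M^2\eta$. With $\xi=M^2\eta/\beta$, it follows that
$$|Q_s(z)-Q_{s'}(z)|\le\xi\tag{2}$$
outside a set of measure $\beta$.

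If $p$ satisfies the comparison in (b), then (1) gives $Q_s(p+\tau-\eta)\le Q_{s'}(p+\eta)+5\eta$. So every $z\in[p+\eta,p+2\eta]$ satisfies
$$Q_s(z+\tau/2)\le Q_{s'}(z)+5\eta.\tag{3}$$
Thus (2) and (3) both hold on a set $S$ of measure at least $1-2\beta$. For $z\in S$, they give $Q_s(z+\tau/2)\le Q_s(z)+2\xi$.

Divide $(0,1)$ into $2/\tau$ equal blocks. On the part of $S$ in one block, the values of $Q_s$ and $Q_{s'}$ lie in a single interval of length $4\xi$. The union $U$ of these intervals has measure at most $8\xi/\tau=8M^{-69}$. $\square$

**Lemma 6.3** (A false direction forces flatness). Suppose a remote $w$ passes. Then for every $j$ and every $|h|\le M^5$,
$$\mathbb E\,|\sigma_j(v_j^\top X_w+h)-\sigma_j(v_j^\top X_w)|\le M^{-53}.$$

*Proof.* Choose $b\perp w$ with $v_j^\top b=h$ and $\|b\|\le M^6$. Write $Df(x)=f(x+b)-f(x)$.

Fix an offset $s$ and its set $U$. The function $t\mapsto f(x+tb)$ is $M^8$-Lipschitz, and on $[0,1]$ it takes every value between its endpoint values. Therefore
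$$|Df(x)|\le|U|+M^8\,\big|\{t\in[0,1]:f(x+tb)\notin U\}\big|.$$
Lemma 6.2 and Fact 4.2 now give $\mathbb E|Df(X_w+sw)|\le|U|+M^8(2\beta+M^6/\ell)\le3M^{-55}$.

For any $y$ with $\|y\|\le B$, round $w^\top y$ to an offset and remove the component of $y$ orthogonal to $w$ using Fact 4.2. This gives
$$\mathbb E|Df(X_w+y)|\le3M^{-55}+2M^{-58}+2MB/\ell\le4M^{-55}.\tag{4}$$

To isolate feature $j$, let $Y$ be an independent centered Gaussian on $v_j^\perp$ with standard deviation $M^{62}$ in each direction. For $k\ne j$, the variable $v_k^\top Y$ has standard deviation at least $M^{61}$. By Fact 4.2, for every $x$,
$$\big|\mathbb E_YDf(x+Y)-\big(\sigma_j(v_j^\top x+h)-\sigma_j(v_j^\top x)\big)\big|\le M^{-54}.$$
Finally, $\Pr[\|Y\|>B]\le2M^{-58}$, so (4) gives $\mathbb E|Df(X_w+Y)|\le5M^{-55}$. Combining the last two bounds proves the lemma. $\square$

### 6.2 The Override Test

Let $u$ be a unit vector with $\sin\angle(u,w)\ge1/(2M)$, and put $\Pi=\operatorname{span}(u,w)$. Let $a(t,s)\in\Pi$ satisfy $u^\top a=t$ and $w^\top a=s$. Then $\|a(t,s)\|\le2M(|t|+|s|)$. We use $|t|\le M$ and $|s|\le M^3$, so $\|a(t,s)\|\le M^5$. In this subsection, grid points are multiples of $M^{-22}$ in these ranges.

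A grid point $t$ is *decisive* if it has an adjacent grid point $t'$ such that, for all grid points $s,s'$,
$$X_\Pi+a(t',s)\ \succ\ X_\Pi+a(t,s')$$
in at least a $1-M^{-21}$ fraction of trials. Each trial uses the same $X_\Pi$ on both sides. We say that $u$ *overrides* $w$ if there are two decisive points whose distance lies in $[M^{-12},M^{-8}]$.

The observed fraction lies between the empirical frequencies of two events: that the difference in value exceeds $\varepsilon$, and that it is at least $-\varepsilon$. We take enough trials that both frequencies are within $M^{-22}$ of their probabilities.

**Claim 6.4.** For every remote $w$, some active $i$ has $\operatorname{dist}(v_j,\operatorname{span}(w,v_i))\ge2M^{-4}$ for all $j\ne i$.

*Proof.* Otherwise each active $i$ has a partner $j(i)\ne i$ violating the bound. In the projection of $v_{j(i)}$ onto $\operatorname{span}(w,v_i)$, regularity forces the coefficient of $w$ to have absolute value at least $1/(2M)$. Solving for $w$ gives
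$$w=c_iv_i+c_i'v_{j(i)}+e_i,\qquad\|e_i\|\le4M^{-3}.$$
Since $w$ is remote, $|c_i|\ge1/(2M)$.

There are three active features, so we can choose active $i$ and $k$ with $k\notin\{i,j(i)\}$. Subtract their two expressions for $w$. This gives a combination of at most four directions that has norm at most $8M^{-3}$ and a coefficient of size at least $1/(2M)$. That contradicts regularity. $\square$

**Lemma 6.5.** Suppose a remote $w$ passes the dominance test, and let $i$ be as in Claim 6.4. Every unit vector $u$ with $\|u-v_i\|\le\kappa$ overrides $w$.

*Proof.* We have $\sin\angle(u,w)\ge1/(2M)$. For $j\ne i$, we also have $\operatorname{dist}(v_j,\Pi)\ge2M^{-4}-2M\kappa\ge M^{-4}$. So the standard deviation of $v_j^\top X_\Pi$ is between $M^{-4}$ and $1$ times that of $v_j^\top X_w$. Its density is therefore at most $M^4$ times as large, pointwise. By Lemma 6.3,
$$\mathbb E\,\big|f(X_\Pi+a(t,s))-\sigma_i(t)-N_{\{i\}}(X_\Pi)\big|\le3M\kappa\ell+M^{-48}\le2M^{-48}.$$
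This error exceeds $M^{-26}$ with probability at most $2M^{-22}$. Call a grid step *large* if $\sigma_i$ changes by at least $M^{-25}$ across it. It follows that the endpoint of a large step at which $\sigma_i$ is smaller is decisive.

The variation of $\sigma_i$ along the grid is at least $1/(2M)$. Divide $[-M,M]$ into $2M^9$ blocks of length $M^{-8}$. Some block has variation at least $M^{-10}/4$. It has $M^{14}$ steps, and those that are not large contribute at most $M^{-11}$. Each step contributes at most $M^{-21}$, so at least $M^{11}/8$ steps in the block are large. The first and last of them supply decisive points at least $M^{-12}$ apart. $\square$

**Lemma 6.6.** No $u$ overrides a genuine $w$.

*Proof.* Let $w$ be close to the active direction $v_i$, and suppose $u$ overrides it. Put $m(t,s)=\mathbb Ef(X_\Pi+a(t,s))$. This function is $2M^3$-Lipschitz in each variable. If $t$ is decisive, taking expectations gives $m(t,s')\le m(t',s)+\varepsilon+4M^{-20}$ for all grid points $s,s'$. Hence $m(t,\cdot)$ varies by at most $7M^{-19}$ on $[-M^3,M^3]$.

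By regularity, at most one $j\ne i$ has $\operatorname{dist}(v_j,\Pi)<M^{-4}$. By Fact 4.2, all remaining features other than $i$ together contribute a constant to $m$, up to error $M^{10}/\ell$. So, up to a constant and an error of at most $\eta$,
$$m(t,s)=\sigma_i(s)+\phi(\alpha t+\alpha's).$$
Here $\phi(z)=\mathbb E\sigma_j(v_j^\top X_\Pi+z)$, $\alpha=v_j^\top a(1,0)$ and $\alpha'=v_j^\top a(0,1)$. We take $\phi=0$ if there is no such $j$. For every decisive $t$, there is thus a constant $c_t$ with
$$|\sigma_i(s)+\phi(\alpha t+\alpha's)-c_t|\le M^{-18}\qquad\text{for all }|s|\le M^3.\tag{5}$$

Since $i$ is active and $\phi$ is $M$-Lipschitz, (5) forces $j$ to exist and $|\alpha'|\ge1/(4M^3)$. The vector $a(1,0)$ lies in $\Pi$, is orthogonal to $w$, and has norm at least $1$. So $|\alpha|\ge\operatorname{dist}(v_j,\mathbb Rw)-M^{-4}\ge1/(2M)$. Also $|\alpha|,|\alpha'|\le2M$.

Let $t_1,t_2$ witness the override, labeled so that $\lambda=\alpha(t_2-t_1)/\alpha'$ is positive. Then $M^{-14}/4\le\lambda\le8M^{-4}$. Apply (5) at $(t_1,s+\lambda)$ and at $(t_2,s)$. The terms involving $\phi$ cancel, leaving
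$$|\sigma_i(s+\lambda)-\sigma_i(s)-(c_{t_1}-c_{t_2})|\le2M^{-18}$$
whenever $s,s+\lambda\in[-M^3,M^3]$. Summing over at least $M^3/\lambda$ consecutive steps and using $|\sigma_i|\le1$ gives $|c_{t_1}-c_{t_2}|\le2\lambda M^{-3}+2M^{-18}$.

Any two points of $[-M,M]$ are joined by at most $2M/\lambda$ such steps and a remainder shorter than $\lambda$. Therefore
$$\operatorname{osc}_M\sigma_i\le\frac{2M}\lambda\big(2\lambda M^{-3}+4M^{-18}\big)+M\lambda\le4M^{-2}+40M^{-3}<\frac1M,$$
a contradiction. $\square$

### 6.3 Direction Recovery Algorithm and Analysis

**Algorithm 1 (Find Directions).**

1. Construct a $\kappa$-net of the unit sphere in $\mathbb R^4$.
2. Run the dominance test on every net point.
3. Return the passing points that no net point overrides.

**Lemma 6.7.** Algorithm 1 runs in time $\operatorname{poly}(M,\ell,\log(1/\delta))$. With probability $1-\delta$, it returns no remote vector and, if $f$ is decoupled, it returns a vector within $\kappa$ of every active direction.

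*Proof.* The net has $O(\kappa^{-3})$ points, and each test uses polynomially many estimates. Corollary 5.2, Hoeffding's inequality and a union bound make all of them accurate. Now apply Lemmas 6.1, 6.5 and 6.6. $\square$

## 7 Function Recovery

In this section $f$ is decoupled. We are given unit vectors $w_i$ with $\|w_i-v_i\|\le\kappa$, for $i$ in a set $I$ that contains at least two active features. Set $\zeta=M^{-15}$.

### 7.1 Comparing Two Features

The following reduction uses the Mann–Whitney statistic [MW47].

**Lemma 7.1.** For distinct $i,j\in I$, we can simulate a $\zeta$-comparison oracle for $\sigma_i(s)+\sigma_j(t)$ on $[-M,M]^2$. Each query costs $\operatorname{poly}(M)\log(1/\delta)$ comparisons and fails with probability at most $\delta$.

*Proof.* For the two pairs of arguments, sample independent points as in Claim 4.6 and compare them. Repeat and take a majority.

Suppose the first pair is better by $\theta>\zeta$, and let $Y,Y'$ be the sampled values of $f$. Then $Y-\theta$ is $4\eta$-close to $Y'$. For an independent copy $Y''$ of $Y'$,
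$$\Pr[Y\le Y'+\varepsilon]\le\Pr[Y''<Y'-\zeta/2]+4\eta=\tfrac12-\tfrac12\Pr[|Y''-Y'|\le\zeta/2]+4\eta.$$
Divide $[-M,M]$ into $4M/\zeta$ equal intervals. By Cauchy–Schwarz, $Y'$ and $Y''$ fall in the same interval with probability at least $\zeta/(4M)$. So with probability at least $1/2+M^{-17}$, the oracle is forced to choose the first point. Hoeffding's inequality finishes the proof. $\square$

### 7.2 Measuring the Responses

**Lemma 7.2.** In time $\operatorname{poly}(M,\log(1/\delta))$, we can find piecewise linear functions $\tilde\sigma_j$ for $j\in I$ with the following property. With probability $1-\delta$, there are a single $\omega>0$ and constants $c_j$ such that $|\omega\tilde\sigma_j+c_j-\sigma_j|\le3M^{-3}$ on $[-M,M]$ for all $j\in I$.

*Proof.* Assume that all calls to Lemma 7.1 succeed.

**Choosing a unit.** A *step* is a triple $(i,s,s')$, where $i\in I$ and $s,s'$ are adjacent multiples of $M^{-4}$ in $[-M,M]$, in either order. Its size is $\sigma_i(s')-\sigma_i(s)\le M^{-3}$. There are at most $4M^6$ steps, and every active feature has one of size at least $M^{-6}/4$.

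Steps $(i,s,s')$ and $(j,t,t')$ with $i\ne j$ can be compared by comparing $\sigma_i(s')+\sigma_j(t)$ with $\sigma_i(s)+\sigma_j(t')$. For each such pair, draw an edge from the winner to the loser. Choose a step $(i,s,s')$ from which the most steps are reachable. It reaches every step of every other feature, since an unreached one would beat it and reach strictly more. Its size $\omega$ therefore satisfies
$$M^{-3}\ge\omega\ge M^{-6}/4-4M^6\zeta\ge M^{-6}/5.$$
In particular, $\zeta\le\omega^2/100$.

**Measuring a feature $j\ne i$.** Use the grid of spacing $\zeta/M$ on $[-M,M]$. By Claim 5.1, we can find a grid point $t_0$ whose value is within $2\zeta$ of the minimum of $\sigma_j$ on the grid. In round $k=0,1,\dots$, ask for each grid point $t$ whether $\sigma_i(s)+\sigma_j(t)$ beats $\sigma_i(s')+\sigma_j(t_k)$.

The answer at $t_k$ is no. If every answer is no, stop. Otherwise let $t_{k+1}$ be a point with answer yes that is adjacent to a point with answer no. Then
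$$|\sigma_j(t_{k+1})-\sigma_j(t_k)-\omega|\le2\zeta.$$
Consequently $k\le3/\omega$ throughout, and $\sigma_j(t_k)$ is within $\omega/10$ of $\sigma_j(t_0)+k\omega$.

Let $\tilde\sigma_j(t)$ be the first round in which $t$ receives no, and interpolate linearly between grid points. That answer bounds $\sigma_j(t)$ from above. The preceding yes, or the choice of $t_0$, bounds it from below. Together they give $|\omega\tilde\sigma_j+\sigma_j(t_0)-\sigma_j|\le2\omega$.

**Measuring feature $i$.** Some $j\ne i$ is active, so some $j\ne i$ produces a point $t_1$. Use $(j,t_0,t_1)$ as the unit and repeat the construction for $\sigma_i$. This unit differs from $\omega$ by at most $2\zeta$, so the error in terms of $\omega$ is at most $3\omega$. $\square$

## 8 Putting Everything Together

### 8.1 Proof of Theorem 2.4

**Restrictions.** For $k=4,\dots,d$, let $f^k$ be the restriction of $f$ to coordinates $1,2,3,k$, with the other coordinates set to zero. Its weight vectors are $v_i^k=(v_{i1},v_{i2},v_{i3},v_{ik})$. There is $\Lambda=\operatorname{poly}(d,n,1/\rho,1/\delta)$, with $\Lambda\ge\sqrt d/\rho$, such that with probability $1-\delta/4$:

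1. $\|v_i\|\le\Lambda$ and $|v_{i1}|\ge1/\Lambda$ for all $i$;
2. the ratios $v_{i2}/v_{i1}$ are pairwise $1/\Lambda$-separated;
3. each $v_i^k$ is at distance at least $1/\Lambda$ from the span of any three or fewer other $v_j^k$.

The upper bound follows from Markov's inequality. After conditioning, each lower bound can fail only if a single Gaussian of variance $\rho^2/d$ lands in a short interval. There are $O(dn^4)$ conditions, so a union bound suffices. In the remaining deterministic arguments, we reflect directions and responses so that $v_{i1}>0$.

**Parameters.** Choose a sufficiently large integer $M_2\ge\max\{L\Lambda,\,2R\Lambda^2,\,1/\Delta,\,n/\varepsilon'\}$. Every $f^k$ is then $M$-regular for all $M\ge M_2$. Call $i$ *relevant* if $\operatorname{osc}_{R\Lambda}\sigma_i\ge1/M_2$. A relevant feature is active in every $f^k$, for all such $M$.

By Lemma 4.4, we can choose a polynomial $\ell_2$ so that $f^4$ is $(M_2,\ell_2)$-decoupled, with additional failure probability $\delta/4$. Let $\kappa_2$ be the corresponding value of $\kappa$, and set $M_1=\lceil dM_2^{10}/\kappa_2\rceil$. In the same way, choose a polynomial $\ell_1$ so that all the $f^k$ are $(M_1,\ell_1)$-decoupled, with additional failure probability $\delta/4$. We require $\varepsilon\le M_1^{-200}$ and reserve the last $\delta/4$ for sampling.

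**Directions.** Run Algorithm 1 on each $f^k$ with parameters $(M_1,\ell_1)$. Divide every returned vector by its first coordinate. By Lemma 6.7, each result is within $O(\Lambda^4/M_1)$ of some $v_i^k/v_{i1}$, and every relevant $i$ occurs for every $k$.

By property 2, the second coordinate identifies which results belong to the same feature. Let $I$ consist of the features that occur for every $k$. For each of them, assemble a vector in $\mathbb R^d$ and scale it so that its first four coordinates form a unit vector. The result $\tilde v_i$ satisfies
$$\big\|\tilde v_i-v_i/\|v_i^4\|\big\|=O(\sqrt d\,\Lambda^6/M_1)\le\kappa_2.$$
This proves the first two assertions.

**Responses.** Apply Lemma 7.2 to $f^4$ with parameters $(M_2,\ell_2)$, using the first four coordinates of each $\tilde v_i$. This measures the responses $z\mapsto\sigma_i(\|v_i^4\|z)$. For $\|x\|\le R$, we have $|\tilde v_i^\top x|\le2R\Lambda^2\le M_2$, and hence
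$$|\omega\tilde\sigma_i(\tilde v_i^\top x)+c_i-\sigma_i(v_i^\top x)|\le3M_2^{-3}+M_2\kappa_2R\le1/M_2.$$
Each feature outside $I$ is irrelevant, so it is within $1/M_2$ of a constant on this ball. The total error is at most $n/M_2\le\varepsilon'$. All parameters are polynomial, which completes the proof. $\square$

### 8.2 Removing the Perturbation

*Proof of Theorem 2.5.* Draw a $d\times d$ matrix $G$ with independent standard Gaussian entries, and learn $x\mapsto f(Gx)$. Its directions are $G^\top v_i$. Conditioned on any three or fewer of the others, $G^\top v_i$ is an isotropic Gaussian with variance at least $\gamma^2$ in each coordinate. So with probability $1-\delta/4$, properties 1–3 hold for some $\Lambda=\operatorname{poly}(d,n,1/\gamma,1/\delta)$, and also $\|G\|,\|G^{-1}\|\le\Lambda$.

Follow Section 8.1 with radius $R\Lambda$ and accuracy $\varepsilon'/\Lambda^2$, using Lemma 4.5 in place of Lemma 4.4. Then change variables back. The learned region contains the ball of radius $R$, and sines of angles grow by a factor of at most $\Lambda^2$. $\square$

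## References

- [AFHN16] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016.
- [BCMV14] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- [CCH+25] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *EUROCRYPT*, 2025.
- [CKM21] S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*, 2021.
- [Deb60] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 1960.
- [EBZS26] T. El Bakkali, R. Bouftini, Q. Zhang, O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166.
- [Elh22] N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.
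- [FVD18] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.
- [Han87] A. Han. Non-parametric analysis of a generalized regression model. *Journal of Econometrics*, 1987.
- [Hor01] J. Horowitz. Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica*, 2001.
- [KLST71] D. Krantz, R. D. Luce, P. Suppes, A. Tversky. *Foundations of Measurement, Volume I*. 1971.
- [KS09] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
- [Liu25] A. Liu. Provably extracting the features from a general superposition. arXiv, December 2025.
- [LT64] R. D. Luce, J. Tukey. Simultaneous conjoint measurement. *Journal of Mathematical Psychology*, 1964.
- [MW47] H. Mann, D. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics*, 1947.
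- [OWSS20] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- [PXC26] Z. Pan, Y. Xia, C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055.
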